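\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\vo}{v^{\mathrm{ocd}}}
\newcommand{\JOT}{J_{\mathrm{OT}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Gaussian Orthogonal Coupling Dynamics by Plane Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Orthogonal coupling dynamics lowers the transport cost of a pair of random vectors while keeping their laws fixed. Sadr, Mohajerin Esfahani and Gorji showed that it converges exponentially fast to optimal transport for Gaussian marginals with commuting covariances. We give a short proof, with the same constants, by writing down the particle trajectories. In each coordinate, the two random variables rotate towards each other in a fixed plane, and the addition formula for sine and cosine verifies the equation. The proof needs no Riccati equation, no separate argument for the marginals, and no formula for Gaussian optimal transport. It also gives almost sure convergence of the particles and solves the non-commuting case.
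\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
One way to solve the Monge--Kantorovich problem is to start from some coupling and decrease its cost along a flow that fixes the marginals. Angenent, Haker and Tannenbaum \cite{AHT} did this for transport maps, and Jansson and Modin \cite{JM} proved convergence of such a flow for linear maps between Gaussians. Conforti, Lacker and Pal \cite{CLP} constructed a diffusion on couplings in which conditional expectations enforce the constraint; see \cite{Arn,FSZ,SZ} for later work. Its noiseless version \cite[Eq.~(1.12)]{CLP} was developed by Sadr, Mohajerin Esfahani and Gorji \cite{SMG} under the name Orthogonal Coupling Dynamics (OCD).

Of the three theorems in \cite{SMG}, the one that establishes convergence to optimal transport is Theorem~4.3, which we take as the main one. It states that, for commuting Gaussian covariances and independent initial data, the cross-correlation tends to the optimal one at an explicit exponential rate. The only proof we know is the one given there, and it works with second moments. It uses a proposition on marginal preservation, takes the joint law to be Gaussian, and passes to the matrix Riccati equation of \cite[Section~1.3.1]{CLP}. It then reduces that equation to scalar ones, solves them, and matches the limit with the formula for Gaussian optimal transport \cite{Gel}.

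We work with the random variables themselves. The tool is the rotation $\xi\cos\alpha+\eta\sin\alpha$ of two independent standard Gaussians, which is independent of its own derivative in $\alpha$. This device is familiar from the Maurey--Pisier proof of Gaussian concentration \cite{Pis}. For OCD it gives the solution, its marginals, its joint law and its correlation in one formula. The initial diagonalization and the rate of convergence are those of \cite{SMG}.

\subsection{Main Contributions}
\begin{enumerate}
\item \textbf{Structural Properties.} For completeness, we first obtain the Vlasov equation and the sharp descent property \cite[Theorems~2.4 and~2.6]{SMG} in a few lines. The main proof does not use them.
\item \textbf{Exponential Convergence.} Theorem~\ref{thm:main} is \cite[Theorem~4.3]{SMG}. We prove it, together with existence of the solution, from the single identity \eqref{eq:key}.
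\item \textbf{Arbitrary Covariances.} The same construction gives the limit of the particles for any two non-degenerate centered Gaussian marginals (Corollary~\ref{cor:general}).
\end{enumerate}
Appendix~\ref{app} is a supplement. It shows that the joint Gaussianity taken for granted in \cite{SMG} holds for every solution with regular regression functions.

\subsection{Notation and Setup}
Let $\HH=L^2(\Omega;\R^{2n})$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. For a curve $Z_t=(X_t,Y_t)$ in $\HH$, let $p_t$ be its law and $J_t=\E[X_tY_t^\top]$. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$. The cost $c\in C^1(\R^{2n})$ has a gradient of at most linear growth, and $\mathcal C(p)=\int c\,dp$. We denote by $\JOT$ the matrix $\E[XY^\top]$ of the optimal coupling for the quadratic cost.

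\section{Orthogonal Coupling}

\subsection{Main Dynamics}
OCD is the equation $\dot Z_t=\vo$, where
\begin{equation}\label{eq:ocd}
\vo=-\nabla c(Z_t)+\big(\E[\nabla_xc(Z_t)\mid X_t],\ \E[\nabla_yc(Z_t)\mid Y_t]\big).
\end{equation}
A \emph{solution} is a locally absolutely continuous curve $[0,\infty)\to\HH$ that satisfies the equation for almost every $t$. For $c(x,y)=\frac12|x-y|^2$ we get the $L^2$-OCD
\begin{equation}\label{eq:l2}
\dot X_t=Y_t-\E[Y_t\mid X_t],\qquad \dot Y_t=X_t-\E[X_t\mid Y_t].
\end{equation}
A solution is \emph{Gaussian} if $p_t$ is Gaussian for all $t$. These are the solutions treated in \cite[Section~4]{SMG}, where the Riccati equation is derived from this property.

\subsection{General Structural Properties}
At a fixed time $t$, the admissible velocities form the space
\[
K=\big\{(v_1,v_2)\in\HH:\ \E[v_1\mid X_t]=0,\ \E[v_2\mid Y_t]=0\big\}.
\]
It contains $\vo$. Since $\vo$ is a function of $Z_t$, we also view it as a vector field in $L^2(p_t)$.

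\begin{theorem}[McKean--Vlasov system]\label{thm:vlasov}
The law of a solution of OCD satisfies $\partial_tp_t+\nabla\cdot(p_t\vo)=0$ weakly, and its two marginals are constant in time.
\end{theorem}

\noindent The transport terms are printed with the opposite sign in \cite{SMG}; the sign above is the one that matches \eqref{eq:ocd}.

\begin{theorem}[Sharp descent]\label{thm:descent}
For $v\in K$, let $\mathcal L(v)=\frac{d}{dt}\mathcal C(p_t)+\frac12\|v\|^2$, where the derivative is taken along a curve through $Z_t$ with velocity $v$. Then $\vo$ is the unique minimizer of $\mathcal L$ on $K$.
\end{theorem}

\section{Technical Results}

\subsection{Review of the Chain Rule}
Let $\varphi\in C^1(\R^{2n})$ have a gradient of at most linear growth. By Vitali's convergence theorem, $Z\mapsto\nabla\varphi(Z)$ is continuous on $\HH$. Hence $Z\mapsto\E\varphi(Z)$ is $C^1$, and it is Lipschitz on bounded sets. In particular, $\E\varphi(Z_t)$ is locally absolutely continuous when $Z_t$ is, and wherever $\dot Z_t$ exists,
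\begin{equation}\label{eq:chain}
\frac{d}{dt}\E\varphi(Z_t)=\langle\nabla\varphi(Z_t),\dot Z_t\rangle .
\end{equation}

\subsection{Proofs}
Both arguments condense those of \cite{SMG}. In the second, centering the square at $\vo$ removes the projection lemma used there.

\begin{proof}[Proof of Theorem~\ref{thm:vlasov}]
For $\varphi\in C_c^\infty(\R^{2n})$, Eq.~\eqref{eq:chain} is the weak formulation. For a test function of $x$ alone or of $y$ alone, its right-hand side vanishes because $\vo\in K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
By \eqref{eq:ocd}, $\nabla c(Z_t)+\vo$ is orthogonal to $K$. So \eqref{eq:chain} gives, for $v\in K$,
\[
\mathcal L(v)=-\langle\vo,v\rangle+\tfrac12\|v\|^2=\tfrac12\|v-\vo\|^2-\tfrac12\|\vo\|^2 .\qedhere
\]
\end{proof}

\section{Characterization in Gaussian Setting}\label{sec:gauss}

From now on $\mu=\mathcal N(0,\Sigma_\mu)$ and $\nu=\mathcal N(0,\Sigma_\nu)$ with $\Sigma_\mu,\Sigma_\nu\succ0$, and $(X_0,Y_0)\sim\mu\otimes\nu$.

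\begin{theorem}[Exponential convergence]\label{thm:main}
Suppose that the covariances commute, and write
\begin{equation}\label{eq:diag}
\Sigma_\mu=Q\diag(a_i^2)Q^\top,\qquad \Sigma_\nu=Q\diag(b_i^2)Q^\top,
\end{equation}
with $Q$ orthogonal and $a_i,b_i>0$. Then \eqref{eq:l2} has exactly one Gaussian solution starting at $(X_0,Y_0)$, and for all $t\ge0$,
\[
\|J_t-\JOT\|_2\le 2\max_i(a_ib_i)\,e^{-2\kappa t},\qquad
\kappa=\min_i\Big(\frac{a_i}{b_i}+\frac{b_i}{a_i}\Big)\ge2 .
\]
\end{theorem}

\begin{proof}
Multiplying $X$ and $Y$ by the same invertible matrix preserves \eqref{eq:l2}, and an orthogonal matrix also preserves the cost and the spectral norm. So take $Q=I$. Operations on vectors are componentwise below.

\emph{Rotation.} The vectors $\xi=X_0/a$ and $\eta=Y_0/b$ are independent standard Gaussians. For every $\alpha\in\R^n$, so are their rotations
\[
R(\alpha)=\xi\cos\alpha+\eta\sin\alpha,\qquad R'(\alpha)=-\xi\sin\alpha+\eta\cos\alpha .
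\]
The addition formula $R(\beta)=\cos(\beta-\alpha)R(\alpha)+\sin(\beta-\alpha)R'(\alpha)$ therefore gives
\begin{equation}\label{eq:key}
R(\beta)-\E[R(\beta)\mid R(\alpha)]=\sin(\beta-\alpha)\,R'(\alpha).
\end{equation}
Apply this also with $\alpha$ and $\beta$ exchanged. It shows that the Gaussian pair
\begin{equation}\label{eq:sol}
X_t=aR(\alpha_t),\qquad Y_t=bR(\beta_t),\qquad \alpha_0=0,\quad\beta_0=\pi/2,
\end{equation}
solves \eqref{eq:l2} as soon as
\begin{equation}\label{eq:angles}
a\dot\alpha=b\sin\theta,\qquad b\dot\beta=-a\sin\theta,\qquad\text{where }\theta=\beta-\alpha .
\end{equation}
This Lipschitz system has a global solution. With $k=a/b+b/a$ it gives $\dot\theta=-k\sin\theta$, that is, $\tan(\theta_t/2)=e^{-kt}$.

\emph{Rate.} An optimal coupling maximizes $\sum_i\E[X_iY_i]$. By Cauchy--Schwarz, $\E[X_iY_i]\le a_ib_i$, with equality for all $i$ exactly when $Y=(b/a)X$. Hence $\JOT=\diag(ab)$. By \eqref{eq:sol}, $J_t=\diag(ab\cos\theta_t)$, and the bound follows from
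\[
0\le1-\cos\theta_t=2\sin^2(\theta_t/2)\le2\tan^2(\theta_t/2)=2e^{-2kt}.
\]

\emph{Uniqueness.} Solutions stay centered, since $\E\dot Z_t=0$. A centered Gaussian pair with non-degenerate marginals has $\E[Y\mid X]=\E[YX^\top]\E[XX^\top]^{-1}X$, and symmetrically. These expressions are smooth in $(X,Y)$ on an open subset of $\HH$ containing the curve \eqref{eq:sol}. On that set all Gaussian solutions obey the same locally Lipschitz ODE, so none can branch off \eqref{eq:sol}.
\end{proof}

\begin{remark}[Relation to the statement in \cite{SMG}]
The eigenvalues $\sigma_{\mu,i},\sigma_{\nu,i}$ of \cite{SMG} are our $a_i^2,b_i^2$, so the rate and the prefactor agree with those found there. If well-posedness is granted, as in \cite[Sections~1.2 and~3.2]{SMG}, then \eqref{eq:sol} is the solution and the last paragraph of the proof can be dropped. In the original coordinates,
\[
\JOT=Q\diag(a_ib_i)Q^\top=\Sigma_\mu^{1/2}\big(\Sigma_\mu^{1/2}\Sigma_\nu\Sigma_\mu^{1/2}\big)^{1/2}\Sigma_\mu^{-1/2}.
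\]
The last exponent is misprinted as $+1/2$ in \cite{SMG}. The proof there uses the correct matrix $Q\diag(a_ib_i)Q^\top$.
\end{remark}

The construction of the solution used only that $Q$ is invertible. This gives the following extension. The failure of optimality without commutation is noted in \cite[Remark~4.2]{SMG}, and a link with the matrix geometric mean is mentioned in \cite[Section~6.1]{SMG}.

\begin{corollary}[Arbitrary covariances]\label{cor:general}
For all $\Sigma_\mu,\Sigma_\nu\succ0$, there is exactly one Gaussian solution. It converges at rate $O(e^{-2t})$, almost surely and in $\HH$, to a pair $(X_\infty,TX_\infty)$ with law in $\Pi(\mu,\nu)$, where
\[
T=G\Sigma_\mu^{-1},\qquad G=\Sigma_\mu^{1/2}\big(\Sigma_\mu^{-1/2}\Sigma_\nu\Sigma_\mu^{-1/2}\big)^{1/2}\Sigma_\mu^{1/2}.
\]
Moreover $\|J_t-G\|_2=O(e^{-4t})$. The limit is optimal if and only if $\Sigma_\mu$ and $\Sigma_\nu$ commute.
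\end{corollary}

\begin{proof}
Write $\Sigma_\mu^{-1/2}\Sigma_\nu\Sigma_\mu^{-1/2}=U\diag(b_i^2)U^\top$ with $U$ orthogonal. Then \eqref{eq:diag} holds with $Q=\Sigma_\mu^{1/2}U$ and $a_i=1$, so the Gaussian solution is the image of \eqref{eq:sol} under $Q$. Thus $J_t=Q\diag(b\cos\theta_t)Q^\top$ tends to $Q\diag(b)Q^\top=G$ at the stated rate. By \eqref{eq:angles}, the weighted mean $\gamma=(a^2\alpha_t+b^2\beta_t)/(a^2+b^2)$ is constant, and both angles lie within $\theta_t\le2e^{-2t}$ of it. This gives the convergence, with $X_\infty=QR(\gamma)$ and $T=Q\diag(b)Q^{-1}=G\Sigma_\mu^{-1}$.

In the commuting case the limit is optimal by Theorem~\ref{thm:main}. Conversely, an optimal map from $\mu$ is the gradient of a convex function \cite{Bre}, so optimality forces $T=T^\top$. Then $T\Sigma_\mu=G=G^\top=\Sigma_\mu T$, and $\Sigma_\nu=T\Sigma_\mu T$ commutes with $\Sigma_\mu$.
\end{proof}

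\section{Discussion}

\subsection{Concluding Remarks}
Identity \eqref{eq:key} says that, in each coordinate, the regression residual is tangent to a circle of identically distributed random variables. The dynamics therefore stays on that circle, where it is the Kuramoto system \eqref{eq:angles} of two oscillators \cite{Kur}. The scalar Riccati solution of \cite{SMG} is recovered as $ab\cos\theta_t=ab\tanh(kt)$. It records only the angle between the two variables, whereas \eqref{eq:sol} records their positions.

\subsection{Limitations}
Like \cite{SMG}, we do not prove uniqueness among all solutions of \eqref{eq:l2}. That question belongs to \cite[Open Problem~1]{CLP}. For our initial data, Appendix~\ref{app} proves uniqueness among solutions with regular regression functions.

We have not used \cite[Assumption~3.1(5)]{SMG}. For the quadratic cost, it asks that $p\mapsto\E_p[Y\mid X=\cdot\,]$ be Lipschitz from $(\Pi(\mu,\nu),W_2)$ to $L^2(\mu)$, and this fails for Gaussian marginals. Indeed, the couplings $(1+\sin(mx_1)\sin y_1)\,\mu\otimes\nu$ converge weakly to $\mu\otimes\nu$ as $m\to\infty$, and hence in $W_2$ because the marginals are fixed. Yet their regressions $\E[Y_1\mid X]=\sin(mX_1)\,\E[Y_1\sin Y_1]$ do not tend to zero in $L^2(\mu)$.

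\appendix

\section{Gaussianity of Regular Solutions}\label{app}

This appendix is not used above. For the Gaussianity of $p_t$, the paper \cite{SMG} refers to \cite{CLP}, where it follows from a uniqueness theorem that requires positive noise. We give a noiseless substitute by the relative entropy method \cite{Yau}. Conditional expectations are also controlled by relative entropy, for diffusions, in \cite{Arn,CLP}.

\begin{proposition}
Let $Z_t$ solve \eqref{eq:l2} with the initial data of Section~\ref{sec:gauss}. Suppose that $\E[Y_t\mid X_t]=f_t(X_t)$ and $\E[X_t\mid Y_t]=g_t(Y_t)$, where $f$, $g$ and their first spatial derivatives are jointly continuous, and these derivatives are bounded on $[0,\tau]\times\R^n$ for every $\tau$. Then $Z_t$ is the Gaussian solution.
\end{proposition}

\begin{proof}
Work on $[0,\tau]$. By Theorem~\ref{thm:vlasov}, the marginals remain $\mu$ and $\nu$. The field $v_t(x,y)=(y-f_t(x),\,x-g_t(y))$ generates a flow of $C^1$ diffeomorphisms, which carries $Z_0$ to $Z_t$ by uniqueness for Lipschitz ODEs. So $p_t$ has a density, and Liouville's formula gives $\dot h_t=\E[\nabla\cdot v_t(Z_t)]$ for its differential entropy $h_t$. The covariance $\Gamma_t$ of $Z_t$ is continuous and invertible, so $\Gamma_t^{-1}$ is bounded. The relative entropy of $p_t$ with respect to $q_t=\mathcal N(0,\Gamma_t)$ is
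\[
D_t=\tfrac12\log\det(2\pi e\,\Gamma_t)-h_t\ge0,\qquad D_0=0 .
\]

Drop the index $t$, and subtract the linear regressions:
\[
u(x)=f(x)-J^\top\Sigma_\mu^{-1}x,\qquad w(y)=g(y)-J\Sigma_\nu^{-1}y .
\]
Then $v(z)=Mz-(u(x),w(y))$ for a matrix $M$. Writing $u=u(X)$, we have $\E[uX^\top]=0$, hence $\E[uY^\top]=\E[uu^\top]$. Gaussian integration by parts gives $\E[\nabla\cdot u]=\E[u\cdot\Sigma_\mu^{-1}X]=0$. The same holds for $w$ with $X$ and $Y$ exchanged. Therefore $\dot h=\tr M$, and
\begin{align}
\dot D=\tr\big(\Gamma^{-1}\E[v(Z)Z^\top]\big)-\tr M
&=-\tr\left[\Gamma^{-1}\begin{pmatrix}0&\E[uu^\top]\\ \E[ww^\top]&0\end{pmatrix}\right]\notag\\
&\le\|\Gamma^{-1}\|_2\big(\E|u|^2+\E|w|^2\big).\label{eq:D}
\end{align}

Now apply the entropy inequality $\int F\,dp\le D+\log\int e^F dq$ to
\[
F(x,y)=\lambda\,u(x)\cdot\big(y-J^\top\Sigma_\mu^{-1}x\big)-\tfrac{\lambda}{2}|u(x)|^2,\qquad\lambda=1/\|\Sigma_\nu\|_2 .
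\]
Under $q$, the vector $y-J^\top\Sigma_\mu^{-1}x$ is a centered Gaussian independent of $x$, with covariance at most $I/\lambda$. Hence $\int e^Fdq\le1$. Since $\int F\,dp=\frac\lambda2\E|u|^2$, we obtain $\E|u|^2\le2\|\Sigma_\nu\|_2D$. Likewise $\E|w|^2\le2\|\Sigma_\mu\|_2D$. By \eqref{eq:D} and Gr\"onwall's inequality, $D_t=0$ for all $t$, so $p_t=q_t$.
\end{proof}

\end{document}
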